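# Semi-Supervised Inference for the Mean when Overlap Decays in Stages: Horizon-Free Minimax Rates and the Price of Double Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A labeled sample is often what remains of a cohort of $N$ units after many rounds of selection. We study the mean of a bounded outcome when this selection is sequentially missing at random. Let $\pi$ be a unit's probability of eventually being labeled. Suppose first that the labeling mechanism belongs to a list of $K$ candidates, and put $d=1+\log K$. With no outcome model and no overlap condition, we construct an estimator and a finite-sample confidence interval whose error and length are of order at most
$$\inf_{0<\tau\le1}\Big\{\sqrt{N^{-1}\mathbb E(\pi\vee\tau)^{-1}}+\mathbb P(\pi<\tau)+\frac d{N\tau}\Big\}.$$
Learning the mechanism thus has a second-order cost, and no constant depends on the number of stages. Capped at one, this rate is optimal in the worst case over lists, for every law of $\pi$ on $[0,1/2]$ specified up to a factor of two.

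We then allow $j$ non-final stages to have a correct outcome model in place of a correct labeling model. For dominated models with $\pi\ge\tau$, where $\tau\le1/4$, the worst-case minimax rate is $\min(1,n^{-1/2}+d/n)$ with $n=N\tau^{1+j}$, up to factors depending only on $j$. In particular, with two stages, a correct outcome model need not permit consistent estimation even when the number of labels diverges.

## 1 Introduction

In semi-supervised (SS) problems, covariates are recorded for $N$ units and the outcome $Y$ for only a few of them. Zhang, Chakrabortty and Bradic [1] studied the mean $\theta_0=\mathbb E(Y)$ when labels are missing at random (MAR) and the propensity score (PS) $\pi$ tends to zero with $N$. They reached two conclusions. First, the role of the sample size is played by $Na_N$, where $a_N^{-1}=\mathbb E(\pi^{-1})$, provided the product of the two nuisance errors is small enough. Second, double robustness survives: under their regularity conditions, one consistently estimated nuisance function gives consistency whenever $Na_N\to\infty$.

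In that theory a unit is labeled or not in a single step. Very small labeling probabilities, however, commonly arise as products. A patient is screened, referred, tested and finally reviewed. A participant stays in a study through many visits. Each decision uses new covariates, and those covariates are themselves missing for units already lost. We ask what becomes of the two conclusions when overlap decays through $T$ such stages.

**Subtleties.** Three difficulties arise. The outcome regressions involve long histories and few labels, so an assumption on their estimation rates is hard to defend. The usual bias bound has one term for each stage, and $T$ may be large. Finally, knowing that $\pi\ge\tau$ does not tell us at which stage the loss occurs. We show that the first two difficulties can be removed and that the third has an exact price.

### 1.1 Related Literature

The theory of [1] has been extended to misspecified sparse models [2] and to general targets [3]. Limited overlap is studied in [4–6], and minimax theory for a known single-stage PS is given in [7].

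The product-rate condition is known to be avoidable with one stage. Athey, Imbens and Wager [8] need only a sparse linear outcome model. Wang and Shah [9] need only a sparse logistic PS, under strict overlap and sub-Gaussian covariates. They choose the augmentation to cancel the bias caused by PS estimation, an idea that we also use. Gu, Yin, Cai and Fan [10] treat general outcome classes and obtain an error quadratic in the stochastic error of the class. These are the closest predecessors of our upper bounds, and all concern a single stage.

With several stages, the augmented score comes from [11, 12] and sequential double robustness from [13, 14]. The remainder is then bounded by a sum, over stages, of products of nuisance errors; see also [15]. A sequential mechanism can be learned in Hellinger distance with no dependence on the horizon [16], but a plug-in bound is linear in that distance. We obtain its square. In the opposite direction, [17, 18] show that a correct value-function class and bounded coverage do not ensure efficient offline reinforcement learning. Our lower bound in Section 4 adapts their use of hidden state types.

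### 1.2 Contributions

**Horizon-free inference with an unknown PS.** Theorems 3.1 and 3.2 give the rate in the abstract, with an explicit estimator and an interval that adapts to the overlap. They assume only a bounded outcome, sequential MAR and a finite list containing the mechanism. To our knowledge, these are the first bounds of second order in the complexity of a general sequential mechanism that need no outcome model and are free of $T$.

**Optimality at every level of overlap.** Theorem 3.3 gives a matching worst-case lower bound. It shows that $Na_N$ alone does not determine the attainable accuracy once the PS must be learned.

**The price of double robustness.** Theorem 4.1 allows either nuisance function to be the correct one at each stage, given stagewise lower bounds on retention. It is again free of $T$. If only $\pi\ge\tau$ is known, Theorem 4.2 shows that each non-final stage without a labeling model multiplies the effective sample size by $\tau$.

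### 1.3 Organization

Section 2 describes the model. Section 3 treats modeled labeling mechanisms, and Section 4 treats double robustness. Section 5 translates the results to treatment regimes, and Section 6 discusses their limits. All proofs are in Appendix A.

### 1.4 Notation

We write $w_\tau(x)=1/(x\vee\tau)$ for $0<\tau\le1$, and $d=1+\log K$. The letters $c,C$ denote positive absolute constants unless stated otherwise. Squared Hellinger distance is $\mathsf H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. It is at most the Kullback–Leibler divergence. All distributions, and $T$ and $K$, may depend on $N$.

## 2 Problem setup

A unit's full record is $W=(X_1,\dots,X_T,Y)$. The $X_t$ take values in standard Borel spaces, and $Y\in[0,1]$. Put $X_{T+1}=Y$ and $H_t=(X_1,\dots,X_t)$.

At stage $t$ we record $X_t$, and the unit is then retained or lost. Let $\kappa\in\{0,\dots,T\}$ be the number of stages passed. We observe $N$ independent copies of $O=(\kappa,H_{\kappa+1})$. The label is seen exactly when $\kappa=T$. The following is assumed throughout.

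**Assumption 2.1 (Sequential MAR).** For $t\le T$, $\mathbb P(\kappa\ge t\mid\kappa\ge t-1,W)=\pi_t(H_t)$.

Write
$$S_t=\prod_{s\le t}\pi_s,\qquad \pi=S_T,\qquad \bar\pi=\mathbb E(\pi),\qquad m_t=\mathbb E(Y\mid H_t).$$
A *mechanism* is any sequence $1=S_0\ge S_1\ge\dots\ge S_T\ge S_{T+1}=0$ in which $S_t$ is a function of $H_t$. For $T=1$ this is the setting of [1], with a bounded outcome.

The rate in our results is
$$\rho_N(\pi,d)=\inf_{0<\tau\le1}\Big\{\sqrt{\frac{\mathbb E\,w_\tau(\pi)}N}+\mathbb P(\pi<\tau)+\frac d{N\tau}\Big\}.\tag{2.1}$$
It depends only on the law of $\pi$, and it is defined even when $a_N=0$.

## 3 Semi-supervised inference under sequential MAR labeling

### 3.1 Known PS

Given functions $\mu_t(H_t)\in[0,1]$ for $t\le T$, put $\mu_{T+1}=Y$ and
$$\psi_\tau(\mu,S)=\mu_1+\sum_{t=1}^{\kappa}w_\tau(S_t)(\mu_{t+1}-\mu_t).\tag{3.1}$$
This is the classical augmented score [11, 12] with clipped weights. It is a function of $O$.

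Suppose $S$ is the true mechanism. By Lemma A.1, the score has bias at most $\mathbb P(\pi<\tau)$ and second moment at most $12\,\mathbb Ew_\tau(\pi)$, for every choice of $\mu$. We are therefore free to choose $\mu$ so as to cancel the error made in estimating $S$.

### 3.2 Unknown PS

**Assumption 3.1 (Labeling model).** The true mechanism is one of $K$ known mechanisms $S^1,\dots,S^K$.

Fix $\tau$ and process the units in order. Start with $\lambda_k=1/K$ and $q_k^+=q_k^-=1$ for $k\le K$. For unit $i$, carry out three steps.

1. Estimate the mechanism by $\widehat S_i=\sum_k\lambda_kS^k$.
2. For $t\le T$, set
$$c_{i,t}=\sum_k(q_k^+-q_k^-)\{w_\tau(\widehat S_{i,t})-w_\tau(S^k_t)\},\qquad \mu_{i,t}=\mathbf 1\{c_{i,t}>0\},$$
with all functions evaluated at $H_{i,t}$.
3. Compute $D_{i,k}=\tau\{\psi_\tau(\mu_i,\widehat S_i)-\psi_\tau(\mu_i,S^k)\}$ at $O_i$. Multiply $q_k^\pm$ by $1\pm D_{i,k}/4$. Multiply $\lambda_k$ by the likelihood $S^k_{\kappa_i}-S^k_{\kappa_i+1}$, and renormalize $\lambda$.

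Only observed stages enter these calculations. The estimator is
$$\widehat\theta_\tau=N^{-1}\sum_{i=1}^N\psi_\tau(\mu_i,\widehat S_i)(O_i).$$

**Theorem 3.1.** Under Assumptions 2.1 and 3.1, for all $N$, $T$ and $\tau\in(0,1]$,
$$\mathbb E|\widehat\theta_\tau-\theta_0|\le4\sqrt{\frac{\mathbb E\,w_\tau(\pi)}N}+\mathbb P(\pi<\tau)+\frac{54\,d}{N\tau}.$$

**Remark 3.1 (The role of the augmentation).** The binary values $\mu_{i,t}$ do not estimate $m_t$. They keep $\widehat\theta_\tau$ close to the estimator that each plausible candidate would have produced. The sign rule is a form of defensive forecasting [19], and the update of $q_k^\pm$ is the second-order multiplicative update of [20]. Sequentially fitted scores appear in [21]. The absence of $T$ rests on a stability inequality for the score, Lemma A.2.

### 3.3 Adaptive confidence intervals

The threshold can be chosen from the data. Note that $\widehat S_i$ does not depend on $\tau$. Let $\sigma$ be the first $t\le T$ with $\widehat S_{i,t}<\tau$. Put $J_i(\tau)=\tau/\widehat S_{i,\sigma-1}$ if $\sigma$ exists and $\sigma\le\kappa_i+1$, and put $J_i(\tau)=0$ otherwise. Then $\sum_iJ_i(\tau)$ is an inverse-weighted estimate of $N\tau\,\mathbb P(\pi<\tau)$.

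Fix $\alpha\in(0,1)$. Let $\widehat\tau$ be the largest $\tau\in\{1,1/2,1/4,\dots\}$ with $\sum_iJ_i(\tau)\le24d/\alpha$. It exists because $J_i(\tau)\to0$ as $\tau\to0$. Define
$$\widetilde\tau=\widehat\tau/4,\qquad\widehat\theta=\widehat\theta_{\widetilde\tau},\qquad
\widehat B=\frac1N\Big[\Big\{\sum_iw^2_{\widetilde\tau}(\widehat S_{i,\kappa_i})\Big\}^{1/2}+\frac d{\widetilde\tau}\Big].$$

**Theorem 3.2.** There are constants $C_\alpha,C'_\alpha$, depending only on $\alpha$, such that under Assumptions 2.1 and 3.1, with probability at least $1-\alpha$,
$$|\widehat\theta-\theta_0|\le C_\alpha\widehat B\qquad\text{and}\qquad\widehat B\le C'_\alpha\,\rho_N(\pi,d).$$

Thus $\widehat\theta\pm C_\alpha\widehat B$ is valid for every sample size, horizon and degree of overlap. Continuous models can be handled by discretization. The next result covers a multi-stage version of the offset logistic model of [1], with the offset included as an intercept.

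**Corollary 3.1 (Sparse logistic labeling).** Suppose $X_t\in[-1,1]^p$ and $\operatorname{logit}\pi_t=X_t^\top\gamma$ for all $t$. Suppose $\|\gamma\|_0\le s$ and $\|\gamma\|_\infty\le L$, for known $1\le s\le p$ and $L\ge1$. Let $d=1+s\log(3psLN)$, $N\ge8$ and $\rho_N(\pi,d)<1$. For a list depending only on $(p,s,L,N)$, the conclusions of Theorem 3.2 hold with $4C'_\alpha$ in place of $C'_\alpha$, with probability at least $1-\alpha-N^{-1/2}$.

No eigenvalue or dependence condition is placed on the covariates.

### 3.4 Optimality

**Theorem 3.3.** Let $N,T\ge1$ and $K\ge2$, and let $U$ have any distribution on $[0,1/2]$. There is a family of at most $K$ laws with binary $Y$ and a common covariate distribution, in which $U$ is a covariate and $U/2\le\pi\le3U/2$, such that
$$\inf_{\widetilde\theta}\ \max_{\mathbb P}\ \mathbb P\big[|\widetilde\theta-\theta_0|\ge c\min\{1,\rho_N(U,d)\}\big]\ge\frac14.$$

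Every law in this family has $\rho_N(\pi,d)\le2\rho_N(U,d)$, as is seen by halving $\tau$ in (2.1). Hence Theorem 3.2 is sharp in the worst case over lists. This remains true if the outcome regression is also known to lie in a list of size $K$.

**Remark 3.2 (Effective sample size).** Suppose $d\le N\bar\pi$, and consider the units with the smallest PS that together supply $d$ labels in expectation. Their share of the population lies between one half of $\inf_\tau\{\mathbb P(\pi<\tau)+d/(N\tau)\}$ and that infimum itself. This share is the cost of learning the mechanism.

For example, let $\mathbb P(\pi\le x\epsilon)=x^a$ on $[0,1]$ for a fixed $a>1$, and let $d\le n=N\epsilon$. Then $Na_N\asymp n$, whereas
$$\rho_N(\pi,d)\asymp n^{-1/2}+(d/n)^{a/(1+a)}.$$
The rate $(Na_N)^{-1/2}$ can be guaranteed for all lists exactly when $d\lesssim n^{(a-1)/(2a)}$.

## 4 Double robustness under decaying overlap

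We now let an outcome model replace the labeling model at some stages. A *candidate* consists of a set $\mathcal B\subset\{1,\dots,T\}$, functions $\varphi_t(H_t)\in(0,1]$ for $t\notin\mathcal B$, and functions $b_t(H_t)\in[0,1]$ for $t\in\mathcal B$. It is *correct* if, almost surely,
$$\pi_t=\varphi_t\quad(t\notin\mathcal B),\qquad m_t=b_t\quad(t\in\mathcal B).$$
Different candidates in a list may use different sets $\mathcal B$, so the analyst need not know which nuisance function is correctly modeled at a given stage.

We call a model *dominated* if its laws of $O$ are absolutely continuous with respect to one $\sigma$-finite measure. This always holds for discrete data.

### 4.1 Stagewise overlap

Suppose each candidate also supplies floors $\varphi_t(H_t)\in(0,1]$ for $t\in\mathcal B$. We say it is *correct at level* $\tau$ if it is correct and, almost surely,
$$\pi_t\ge\varphi_t\quad(t\in\mathcal B),\qquad\prod_{t=1}^T\varphi_t\ge\tau.$$

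**Theorem 4.1.** Fix a list of $K$ candidates with floors. Let $\mathcal P$ be a dominated model such that, under each of its laws, some candidate is correct at level $\tau$. Then there is an estimator $\widetilde\theta$ with
$$\sup_{\mathcal P}\mathbb E|\widetilde\theta-\theta_0|\le C\Big\{\frac1{\sqrt{N\tau}}+\frac d{N\tau}\Big\}.$$

For instance, known bounds $\pi_t\ge\epsilon_t$ give sequential double robustness with effective sample size $N\prod_t\epsilon_t$. The unmodeled nuisance functions are otherwise arbitrary.

### 4.2 Overall overlap

With one stage, a lower bound on $\pi$ is a stagewise bound. With several stages it is much weaker.

**Theorem 4.2.** Let $0<\tau\le1/4$, $K\ge2$ and $0\le j\le T-1$, and put $n=N\tau^{1+j}$.

(a) Fix $K$ candidates, each with $|\mathcal B\setminus\{T\}|\le j$. Let $\mathcal P$ be a dominated model such that, under each of its laws, $\pi\ge\tau$ almost surely and some candidate is correct. Then some estimator satisfies
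$$\sup_{\mathcal P}\mathbb E|\widetilde\theta-\theta_0|\le C\min\{1,n^{-1/2}+d/n\}.$$

(b) For every $\mathcal B$ with $|\mathcal B\setminus\{T\}|=j$, there is such a model, with finite covariate spaces and at most $K$ candidates all using $\mathcal B$, for which
$$\inf_{\widetilde\theta}\ \sup_{\mathcal P}\ \mathbb P\big[|\widetilde\theta-\theta_0|\ge c\,4^{-j}\min\{1,n^{-1/2}+d/n\}\big]\ge\frac14.$$
Moreover, $\tau\le a_N\le\bar\pi\le3\tau$ throughout this model.

**Remark 4.1 (The two models are not interchangeable).** Labeling models at all stages give effective sample size $N\tau$, whatever $T$ is. Outcome models at all stages give $N\tau^T$ in the worst case. The two agree only when $T=1$, the case studied in [1].

Take $T=2$, $K=2$ and $\tau=N^{-2/3}$. Then $Na_N\asymp N^{1/3}\to\infty$, and the pair of outcome regressions is known up to a single bit. Nevertheless, no estimator is uniformly consistent over the models in (b).

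## 5 Average treatment effect estimation with rarely followed regimes

Consider a deterministic treatment regime over $T$ periods. Let $W$ contain the covariates and outcome that would occur under the regime, and let $\kappa$ count the periods before a unit first deviates from it. Assume consistency of potential outcomes. Assume also that, among units still following the regime, the next treatment is independent of $W$ given the observed history. Then Assumption 2.1 holds, and $\pi$ is the probability of following the regime throughout. This is typically exponentially small in $T$.

Suppose the treatment mechanism belongs to a list of size $K$. Apply Theorem 3.2 to two regimes, with probabilities $\pi^{(0)}$ and $\pi^{(1)}$, and subtract the intervals. With probability at least $1-2\alpha$, the result covers the average treatment effect and has length at most a constant, depending only on $\alpha$, times $\rho_N(\pi^{(0)},d)+\rho_N(\pi^{(1)},d)$. No model for the outcome or the time-varying confounders is needed.

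## 6 Discussion

When the labeling mechanism is modeled, the worst-case difficulty depends on the overall PS and the size of the model. The horizon matters only through those two quantities, although $\log K$ will grow with $T$ if each stage has its own parameters. Leaving early stages unmodeled can cost powers of the labeling probability, even with correct outcome models.

The results have limits. Outcomes are bounded, and we determine rates rather than efficient constants. The lower bounds concern the hardest lists, so particular models may be easier. The estimator of Section 3 takes time linear in $K$, which is exponential in $s$ for Corollary 3.1. The estimator of Section 4 comes from a minimax theorem and is not explicit.

## Appendix A: Proofs of main results

### A.1 Auxiliary lemmas

Write $w=w_\tau$ and $\psi=\psi_\tau$. For numbers $c_t$ with $c_0=0$, and for $\mu_t\in[0,1]$, summation by parts gives
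$$\Big|\sum_{t=1}^kc_t(\mu_{t+1}-\mu_t)\Big|=\Big|\sum_{t=1}^k(c_t-c_{t-1})(\mu_{k+1}-\mu_t)\Big|\le\sum_{t=1}^k|c_t-c_{t-1}|.\tag{A.1}$$
In the first two lemmas the full record $W$ is fixed. The symbol $\mathbb E_S$ denotes expectation over $\kappa$ with probabilities $f_k=S_k-S_{k+1}$.

**Lemma A.1.** We have
$$|\psi(\mu,S)|\le2w(S_\kappa),\qquad\mathbb E_Sw^2(S_\kappa)\le3w(S_T),\qquad|\mathbb E_S\psi(\mu,S)-Y|\le\mathbf 1\{S_T<\tau\}.$$

*Proof.* The sequence $w(S_t)$ is nondecreasing and at least one, so (A.1) gives the first bound. Next,
$$\mathbb E_Sw^2(S_\kappa)\le S_Tw^2(S_T)+\int_{S_T}^1w^2(x)\,dx\le3w(S_T).$$
Finally, $Y-\mathbb E_S\psi(\mu,S)=\sum_{t\le T}(1-S_t/\tau)_+(\mu_{t+1}-\mu_t)$. The coefficients are nondecreasing and at most $\mathbf 1\{S_T<\tau\}$, so (A.1) applies again. ∎

Let $S'$ be a second mechanism, with probabilities $f'_k$. Define
$$h^2=\sum_{k=0}^T\big(\sqrt{f_k}-\sqrt{f_k'}\big)^2,\qquad\delta_t=\tau\{w(S'_t)-w(S_t)\},\qquad\Gamma_k=\sum_{t=1}^k|\delta_t-\delta_{t-1}|.$$
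The triangle inequality in $\ell_2$ gives
$$\big|\sqrt{S_t}-\sqrt{S'_t}\big|\le h\quad\text{for all }t.\tag{A.2}$$
Both $\tau w(S_t)$ and $\tau w(S'_t)$ are nondecreasing with values in $[0,1]$, and $\delta_0=0$. By (A.1),
$$\tau|\psi(\mu,S')-\psi(\mu,S)|\le\Gamma_\kappa\le2,\qquad|\delta_\kappa|\le\Gamma_\kappa.\tag{A.3}$$

**Lemma A.2 (Horizon-free stability).** $\mathbb E_S\Gamma_\kappa^2\le200h^2$.

*Proof.* Let $\sigma$ be the first $t\in\{1,\dots,T\}$ at which $\min(S_t,S'_t)<\tau$ or $S'_t\notin[S_t/4,4S_t]$. Put $\sigma=T+1$ if there is none. Then
$$\Gamma_\kappa\le\Gamma_{\kappa\wedge(\sigma-1)}+\mathbf 1\{\kappa\ge\sigma\}(\Gamma_T-\Gamma_{\sigma-1}).\tag{A.4}$$

*The second term.* It vanishes if $\sigma=T+1$. Otherwise its $L_2$ norm is $\sqrt{S_\sigma}(\Gamma_T-\Gamma_{\sigma-1})$. If $S'_\sigma\notin[S_\sigma/4,4S_\sigma]$, then (A.2) gives $\sqrt{S_\sigma}\le2h$, so the norm is at most $4h$.

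If instead $\min(S_\sigma,S'_\sigma)<\tau$, one of the sequences $\tau w(S_t)$ and $\tau w(S'_t)$ equals one from $\sigma$ onward. The other is nondecreasing and at most one. Hence $\Gamma_T-\Gamma_{\sigma-1}\le|\delta_{\sigma-1}|+2|\delta_\sigma|$. For every $t$,
$$\sqrt{S_t}\,|\delta_t|\le\frac{\sqrt{S_t}\,|S_t-S'_t|}{\max(S_t,S'_t,\tau)}\le2h.$$
Since $S_\sigma\le S_{\sigma-1}$, the norm is at most $6h$.

*The first term.* For $1\le t<\sigma$, define $a_t,a_t'\ge0$ by
$$a_t^2=\frac{\tau f_{t-1}}{S_tS_{t-1}},\qquad a_t'^2=\frac{\tau f'_{t-1}}{S'_tS'_{t-1}}.$$
These squares are the increments of $\tau w(S_t)$ and $\tau w(S'_t)$, so each family sums to at most one. By Cauchy–Schwarz,
$$\Gamma^2_{\kappa\wedge(\sigma-1)}\le4\sum_{t\le\kappa\wedge(\sigma-1)}(a_t-a'_t)^2,\qquad\text{so}\qquad\mathbb E_S\Gamma^2_{\kappa\wedge(\sigma-1)}\le4\sum_{t<\sigma}S_t(a_t-a'_t)^2.$$
Put $x_t=(S'_t/S_t)^{1/2}\in[1/2,2]$ for $0\le t<\sigma$. Then
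$$\sqrt{S_t}(a_t-a'_t)=\sqrt{\tau/S_{t-1}}\big(\sqrt{f_{t-1}}-\sqrt{f'_{t-1}}\big)+a'_t\sqrt{S_t}(x_tx_{t-1}-1).$$
As a sequence in $t$, the first summand has $\ell_2$ norm at most $h$. By (A.2),
$$\sqrt{S_t}\,|x_tx_{t-1}-1|\le2\sqrt{S_t}\,|x_t-1|+\sqrt{S_{t-1}}\,|x_{t-1}-1|\le3h,$$
so the second summand has $\ell_2$ norm at most $3h$. The first term of (A.4) therefore has $L_2$ norm at most $8h$. Finally, $(8+6)^2\le200$. ∎

A pair $(F,S)$, consisting of a law of $W$ and a mechanism, generates a law of $O$. Conversely, every law of $O$ is generated by such a pair. To see this, use its conditional laws of $X_t$ given $(H_{t-1},\kappa\ge t-1)$ and its conditional retention probabilities, choosing arbitrary versions on null sets.

**Lemma A.3 (Quadratic remainder).** Let $(F,S)$ and $(F',S')$ generate $Q$ and $Q'$, and let $\mu_t=\mathbb E_{F'}(Y\mid H_t)\in[0,1]$. Write $\mathsf H=\mathsf H(Q,Q')$. If $S_T\ge\tau$ holds $F$-almost surely, then
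$$|\mathbb E_Q\psi(\mu,S')-\mathbb E_FY|\le\frac{30\mathsf H^2}\tau,\qquad\mathbb E_Q\psi^2(\mu,S')\le\frac{24}\tau+\frac{800\mathsf H^2}{\tau^2}.$$

*Proof.* Dominate the transition kernels of $F$ and $F'$ by their averages. The densities of $Q$ and $Q'$ at $(k,H_{k+1})$ then factor as $\Phi f_k$ and $\Phi'f'_k$, where $\Phi,\Phi'$ are the densities of $H_{k+1}$. The arithmetic–geometric mean inequality gives
$$\mathbb E_Fh^2+\mathbb E_{F'}h^2=4-2\int(\Phi+\Phi')\sqrt{ff'}\le4-4\int\sqrt{\Phi\Phi'ff'}=2\mathsf H^2.$$
This step is the Pythagorean inequality of [22].

Let $D=\tau\{\psi(\mu,S')-\psi(\mu,S)\}$. Apply (A.3) and Lemma A.2 twice, the second time with the mechanisms exchanged. This gives $\mathbb E_QD^2+\mathbb E_{Q'}D^2\le400\mathsf H^2$. Because $\mu_t$ is an $F'$-martingale,
$$\mathbb E_{Q'}D=\sum_{t\le T}\mathbb E_{F'}\{S'_t\delta_t(\mu_{t+1}-\mu_t)\}=0.$$
Cauchy–Schwarz now yields
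$$|\mathbb E_QD|=\Big|\int D\,d(Q-Q')\Big|\le\mathsf H\{2\mathbb E_QD^2+2\mathbb E_{Q'}D^2\}^{1/2}\le30\mathsf H^2.$$
By Lemma A.1, $\mathbb E_Q\psi(\mu,S)=\mathbb E_FY$ and $\mathbb E_Q\psi^2(\mu,S)\le12/\tau$. Both claims follow. ∎

**Lemma A.4 (Convexity).** Fix a candidate with floors. The laws of $O$ for which it is correct at level $\tau$ form a convex set, on which $\theta_0$ is affine.

*Proof.* Put $I_t=\mathbf 1\{\kappa\ge t\}$. The conditions on $\pi_t$ say that $\mathbb E\{(I_t-\varphi_tI_{t-1})a(H_t)\}$ is zero for $t\notin\mathcal B$ and nonnegative for $t\in\mathcal B$, for all bounded $a\ge0$. These conditions pass to finite mixtures.

Let $(F,S)$ generate such a mixture. The $\varphi_t$ are positive. By induction on $t$, the $F$-law of $H_t$ is therefore equivalent to the observed law of $H_t$ on $\{I_{t-1}=1\}$. Hence the conditions on $\pi_t$, and the bound $\prod_t\varphi_t\ge\tau$, hold $F$-almost surely.

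For $t\in\mathcal B\cup\{0\}$, let $t'$ be the next larger element of $\mathcal B\cup\{T+1\}$, and put $b_{T+1}=Y$. The variable
$$Z_t=\frac{I_{t'-1}\,b_{t'}}{\prod_{t<s<t'}\varphi_s}$$
is observed and almost surely at most $1/\tau$. The conditions on the retention probabilities give $\mathbb E\{Z_ta(H_t)\}=\mathbb E_F\{S_tb_{t'}a(H_t)\}$. By backward induction, the conditions $m_t=b_t$ for $t\in\mathcal B$ are equivalent to
$$\mathbb E\{(Z_t-I_tb_t)a(H_t)\}=0\quad\text{for all }t\in\mathcal B\text{ and all bounded }a.$$
These also pass to mixtures. When they hold, $\theta_0=\mathbb EZ_0$, which is affine. ∎

The last lemma uses the standard device of perturbing both nuisance functions in a common hidden direction [23]. We place the perturbation in the lower tail of the PS.

**Lemma A.5.** Let $T=1$, $K\ge2$ and $U\in[0,1/2]$. There are $r\ge c\min\{1,\rho_N(U,d)\}$ and two priors $\Lambda_\pm$ with the following properties.

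- Together they are supported on at most $K$ laws, with binary $Y$, a common covariate law and $U/2\le\pi\le3U/2$.
- Under $\Lambda_\pm$, $\theta_0=1/2\pm r$.
- The induced laws of $N$ observations are within $1/4$ in total variation.

The covariate space is finite if $U$ is constant.

*Proof.* We give two constructions and use the one with the larger $r$.

*First construction.* If $N\mathbb EU\le1$, let $g\equiv1$. Otherwise let $g=t_1w_{t_1}(U)$, where $t_1\in(0,1/2]$ is chosen by continuity so that $N\mathbb E(Ug^2)=1$. Take $\pi=U$ and $m_1=1/2\pm g/16$. The divergence between the two samples is at most $10N\mathbb E(Ug^2)/256$, so Pinsker's inequality gives the total variation bound. Here $r=\mathbb Eg/16$.

When $t_1$ is defined, $Ug\le t_1$ gives $1/(Nt_1)\le\mathbb Eg$. Consequently,
$$\{\mathbb Ew_{t_1}(U)/N\}^{1/2}+\mathbb P(U<t_1)+1/(Nt_1)\le3\,\mathbb Eg.\tag{A.5}$$
This suffices for $K<4$, where $d$ is bounded.

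*Second construction.* Let $q=\lfloor K/4\rfloor\ge1$ and $z=c_0d$. Take the absolute constant $c_0$ small enough that $\cosh z-1\le q/16$ for all $K\ge4$. If $N\mathbb EU\le z$, let $\mathcal E$ be the whole space. Otherwise choose $t_2>0$ and an event with
$$\{U<t_2\}\subset\mathcal E\subset\{U\le t_2\},\qquad N\mathbb E(U\mathbf 1_{\mathcal E})=z,$$
randomizing at an atom if needed. Then
$$\mathbb P(U<t_2)+d/(Nt_2)\le(1+c_0^{-1})\mathbb P(\mathcal E).\tag{A.6}$$

The covariates are $U$, $\mathbf 1_{\mathcal E}$ and independent uniform signs $\xi_1,\dots,\xi_q$. For $\omega=\pm1$, the prior $\Lambda_\omega$ picks a function $\eta$ uniformly from $\{\pm\xi_1,\dots,\pm\xi_q\}$. On $\mathcal E$ it sets
$$\pi=U(1+\eta/2),\qquad m_1=1/2-\omega(\eta-1/2)/4.$$
Elsewhere $\pi=U$ and $m_1=1/2$. There are $4q\le K$ laws, and $r=\mathbb P(\mathcal E)/8$.

Take as reference the law with $\pi=U$ and $m_1=1/2$ everywhere. The likelihood ratio of one observation is $1+\eta\zeta$, where
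$$\zeta=\mathbf 1_{\mathcal E}\Big[\mathbf 1\{\kappa=1\}\Big\{\frac12-\frac{3\omega(2Y-1)}8\Big\}-\mathbf 1\{\kappa=0\}\frac U{2(1-U)}\Big].$$
Under the reference law, $\zeta$ is independent of the signs and $\mathbb E\zeta^2\le\mathbb E(U\mathbf 1_{\mathcal E})\le z/N$. Two independent choices $\eta,\eta'$ have inner product $1$ or $-1$, each with probability $1/(2q)$, and are otherwise orthogonal.

Each mixture thus has chi-squared divergence at most $(\cosh z-1)/q\le1/16$ from the reference sample. Each is within $1/8$ of it in total variation.

*Conclusion.* If $g\equiv1$ or $\mathbb P(\mathcal E)=1$, then $r\ge1/16$. Otherwise use $\tau=t_1\vee t_2$ in (2.1). By (A.5) and (A.6), $\rho_N(U,d)\le C\{\mathbb Eg+\mathbb P(\mathcal E)\}$. ∎

### A.2 Proofs of the main statements

Write $u(x)=\mathbb P(\pi<x)$, and let $\mathbb E_i$ denote expectation given $O_1,\dots,O_{i-1}$.

**Proof of Theorem 3.1.** Let $S=S^{k_0}$ be the true mechanism. For unit $i$, let $h_i$ and $\Gamma_i$ be the quantities $h$ and $\Gamma_\kappa$ for the pair $(S,\widehat S_i)$. Let $f_i$ and $\widehat f_i$ be the corresponding probabilities of the observed value $\kappa_i$.

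The Bayes updates telescope to give $\prod_i\widehat f_i\ge K^{-1}\prod_if_i$. Given the past and $W_i$, the mean of $\log(f_i/\widehat f_i)$ is a Kullback–Leibler divergence, hence at least $h_i^2$. This is the usual mixture argument [24]. With Lemma A.2, it yields
$$\mathbb E\sum_ih_i^2\le d,\qquad\mathbb E\sum_i\Gamma_i^2\le200d.\tag{A.7}$$

The sign rule ensures $c_{i,t}(\mu_{i,t+1}-\mu_{i,t})\le0$ for every possible $\mu_{i,t+1}\in[0,1]$. Summing over $t\le\kappa_i$ gives $\sum_k(q_k^+-q_k^-)D_{i,k}\le0$. So the total weight $\sum_k(q_k^++q_k^-)$ never increases. By (A.3), $|D_{i,k}|\le2$, and all weights stay positive. It follows that
$$\prod_i(1\pm D_{i,k_0}/4)\le2K.$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\Big|\sum_iD_{i,k_0}\Big|\le4\log(2K)+\frac14\sum_i\Gamma_i^2.$$
The right side has mean at most $54d$.

Put $\psi_i^*=\psi(\mu_i,S)(O_i)$, so that $N\widehat\theta_\tau=\sum_i\psi_i^*+\tau^{-1}\sum_iD_{i,k_0}$. Given the past and $W_i$, the sequence $\mu_i$ is fixed. Lemma A.1 therefore gives $|\mathbb E_i\psi_i^*-\theta_0|\le u(\tau)$. It also shows that the martingale $\sum_i(\psi_i^*-\mathbb E_i\psi_i^*)$ has variance at most $4A(\tau)$, where
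$$A(\tau)=N\,\mathbb Ew_\tau^2(S_\kappa)\le3N\,\mathbb Ew_\tau(\pi).$$
Hence, for a variable $V_\tau\ge0$,
$$N|\widehat\theta_\tau-\theta_0|\le Nu(\tau)+V_\tau,\qquad\mathbb EV_\tau\le2\sqrt{A(\tau)}+54d/\tau.\tag{A.8}$$
This proves the theorem. ∎

**Proof of Theorem 3.2.** Put $\beta=\alpha/4$. In this proof $C$ may depend on $\alpha$.

*Step 1: the diagnostic $J_i$.* Condition on the past and $W_i$. The mean of $J_i(\tau)$ is $\tau S_{\sigma-1}/\widehat S_{i,\sigma-1}$ if $\widehat S_{i,T}<\tau$, and is zero otherwise. Here $\widehat S_{i,\sigma-1}\ge\tau$. By (A.2),
$$\widehat S_{i,t}/2-h_i^2\le S_t\le2\widehat S_{i,t}+2h_i^2$$
and
$$\mathbf 1\{\pi<\tau/4\}-4h_i^2/\tau\le\mathbf 1\{\widehat S_{i,T}<\tau\}\le\mathbf 1\{\pi<4\tau\}+h_i^2/\tau.$$
Averaging over $W_i$ gives
$$\tfrac12\tau u(\tau/4)-3\mathbb E_ih_i^2\le\mathbb E_iJ_i(\tau)\le2\tau u(4\tau)+4\mathbb E_ih_i^2.\tag{A.9}$$

*Step 2: locating the threshold.* Let $\tau_*$ be the largest dyadic $\tau\le1$ with $N\tau u(4\tau)\le d$. By (A.7) and (A.9), $\mathbb E\sum_iJ_i(\tau_*)\le6d$. Thus $\widehat\tau\ge\tau_*$, except with probability $\beta$. Also $\sum_i\mathbb E_ih_i^2\le d/\beta$, except with probability $\beta$.

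Since $J_i\in[0,1]$, we have $\mathbb E_ie^{-J_i}\le\exp(-\mathbb E_iJ_i/2)$. By Markov's inequality and a union bound, except with probability $\beta$,
$$\sum_i\mathbb E_iJ_i(\tau)\le2\sum_iJ_i(\tau)+2\log(2^{l+1}/\beta)\qquad\text{for all }\tau=2^l\tau_*\le1,\ l\ge0.$$
On these three events, write $\widehat\tau=2^l\tau_*$. Then (A.9) gives
$$N\widehat\tau\,u(\widehat\tau/4)\le C(d+l).$$
If $l\ge5$, maximality of $\tau_*$ shows that the left side is at least $2^lN\tau_*u(8\tau_*)>2^{l-1}d$. Hence $l\le C$. So $\widetilde\tau$ lies in a deterministic set of at most $C$ values, and
$$\widetilde\tau\ge\tau_*/4,\qquad Nu(\widetilde\tau)\le Cd/\widetilde\tau.\tag{A.10}$$

*Step 3: coverage.* For fixed $\tau$, let
$$\widehat A=\sum_iw_\tau^2(\widehat S_{i,\kappa_i}),\qquad A^\circ=\sum_iw_\tau^2(S_{\kappa_i}).$$
By (A.3), $|\widehat A^{1/2}-(A^\circ)^{1/2}|\le(\sum_i\Gamma_i^2)^{1/2}/\tau$. The sum $A^\circ$ has mean $A(\tau)$ and variance at most $A(\tau)/\tau^2$. Therefore
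$$\mathbb E\big|\widehat A^{1/2}-A(\tau)^{1/2}\big|\le(\sqrt{200d}+1)/\tau.$$
Apply Markov's inequality to this bound and to (A.8), at each value in the deterministic set from Step 2, with total failure probability $\beta$. Together with (A.10), this gives
$$|\widehat\theta-\theta_0|\le C\widehat B,\qquad\widehat B\le C\big[\{\mathbb Ew_{\tau_*}(\pi)/N\}^{1/2}+d/(N\tau_*)\big].$$

*Step 4: length.* Fix $t\in(0,1]$. If $t\le8\tau_*$, then $w_{\tau_*}\le8w_t$ and $d/(N\tau_*)\le8d/(Nt)$. If $t>8\tau_*$, maximality gives $d/(N\tau_*)<2u(t)$, and hence
$$\mathbb Ew_{\tau_*}(\pi)/N\le\mathbb Ew_t(\pi)/N+u(t)/(N\tau_*)\le\mathbb Ew_t(\pi)/N+2u(t)^2.$$
In both cases $\widehat B$ is at most $C$ times the expression in (2.1) at $t$. Take the infimum over $t$. ∎

**Proof of Corollary 3.1.** Round each coordinate of $\gamma$ toward zero to a multiple of $1/(sN)$. This gives a list of at most $(3psLN)^s$ mechanisms. Each logit changes by at most $1/N$, so the divergence at stage $t$ is at most $2(1-\pi_t)/N^2$.

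Because $\sum_tS_{t-1}(1-\pi_t)\le1$, the divergence for one unit, given $W$, is at most $2/N^2$. The true and rounded sample laws are therefore within $N^{-1/2}$ in total variation. They have the same $\theta_0$.

By (A.2), the rounded PS $\pi'$ satisfies $|\sqrt{\pi'}-\sqrt\pi|\le\sqrt2/N$. Since $\rho_N(\pi,d)<1$, only $\tau>1/N$ matters in (2.1). For such $\tau$ and $N\ge8$, $\pi\ge\tau$ implies $\pi'\ge\pi/4$. Using the threshold $\tau/4$ gives $\rho_N(\pi',d)\le4\rho_N(\pi,d)$. Apply Theorem 3.2 to the rounded law. ∎

**Proof of Theorem 3.3.** Use Lemma A.5 at one stage. Give the other stages constant covariates and retention probability one. Any test between the two priors has average error probability at least $(1-1/4)/2$. An estimate within distance less than $r$ of $\theta_0$ identifies the prior, so the claim follows. ∎

**Proof of Theorem 4.1.** We bound every Bayes risk by a mutual information and then use duality, following a strategy from sequential decision theory [25]. Put $n=N\tau$. We may assume $n\ge1$.

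Fan's minimax theorem [26] permits exchanging a minimum and a supremum for a function that is convex and lower semicontinuous in an argument ranging over a compact convex set, and concave in an argument ranging over a convex set.

By domination, the $[0,1]$-valued estimators form a weak-$*$ compact convex subset of $L_\infty$. Absolute-error risk is convex and lower semicontinuous there, since it is a supremum of continuous affine functions. Bayes risk is linear in the prior. It therefore suffices to bound the Bayes risk for each finitely supported prior on $\mathcal P$.

Assign to each support point a candidate $k$ that is correct at level $\tau$, and put
$$Z=(k,\lfloor\sqrt n\,\theta_0\rfloor).$$
The entropy of $Z$ is at most $\ell=d+\sqrt n$. Let $Q'_i$ be the law of $O_i$ given the past. Let $Q_i$ be its law given the past and $Z$. By the chain rule for mutual information,
$$\mathbb E\sum_i\mathsf H^2(Q_i,Q'_i)\le I(Z;O_1,\dots,O_N)\le\ell.\tag{A.11}$$

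The law $Q_i$ is a finite mixture of laws that share a candidate and whose means lie in one interval of length $n^{-1/2}$. By Lemma A.4, it is generated by a pair with $S_T\ge\tau$ almost surely and with mean within $n^{-1/2}$ of the true $\theta_0$.

Let $\psi_i$ be the score of Lemma A.3 built from $Q'_i$, evaluated at $O_i$. It depends only on the prior and the data. Center each $\psi_i$ at its mean given the past and $Z$. The centered terms are martingale differences, so Lemma A.3 and (A.11) give
$$\mathbb E\Big|N^{-1}\sum_i\psi_i-\theta_0\Big|\le\frac1{\sqrt n}+\frac{30\ell}n+\Big(\frac{24}n+\frac{800\ell}{n^2}\Big)^{1/2}\le C\Big(\frac1{\sqrt n}+\frac dn\Big).$$
Clipping the estimate to $[0,1]$ completes the proof. ∎

**Proof of Theorem 4.2(a).** We attach floors to each candidate. Let $G_t=\prod_{s<t,\,s\notin\mathcal B}\varphi_s$, and for $t\in\mathcal B$ put $\varphi_t=\min(1,\tau/G_t)$. If the candidate is correct, then $\pi_tG_t\ge\pi\ge\tau$. Hence $\pi_t\ge\varphi_t=\tau/G_t\ge\tau$ for $t\in\mathcal B$.

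Whether or not $T\in\mathcal B$, we have $G_T\varphi_T\ge\tau$. The remaining factors of $\prod_t\varphi_t$ number at most $j$, and each is at least $\tau$. So the candidate is correct at level $\tau^{1+j}$. Apply Theorem 4.1 and clip the estimate to $[0,1]$. ∎

**Proof of Theorem 4.2(b).** Let $N'=\lceil10N\tau^j\rceil$. Apply Lemma A.5 with sample size $N'$ and $U\equiv2\tau$. This gives single-stage priors $\Lambda_\omega$, $\omega=\pm1$, with PS in $[\tau,3\tau]$ and means $1/2+\omega r$. Since $N'\tau\le10n+1$,
$$1/2\ge r\ge c\min\{1,n^{-1/2}+d/n\}.$$
Write $\mathcal B\setminus\{T\}=\{t_1<\dots<t_j\}$, and put $r_l=\omega4^{l-j-1}r$ for $1\le l\le j+1$.

*The laws.* At every stage the covariate reveals whether the unit is *active* or *absorbed* at a value in $\{0,1\}$. All units start active. An absorbed unit is retained at every later stage, and $Y$ equals its value. Stages outside $\{t_1,\dots,t_j,T\}$ retain every unit and leave its state unchanged.

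At stage $t_l$, an active unit also reveals a fresh identifier, uniform on $\{1,\dots,M\}$. An unknown table for that stage marks each identifier as common or rare.

- A common unit is retained with probability $\tau$. In its full record it is next absorbed, at a $\operatorname{Bernoulli}(1/2+r_l)$ value.
- A rare unit is retained with probability one. It stays active with probability $1/2$. Otherwise it is absorbed, at a $\operatorname{Bernoulli}(1/2-2r_l)$ value.

A unit active at stage $T$ receives its covariate, retention and outcome from a single-stage law in the support of $\Lambda_\omega$.

*Membership in the model.* Each full record meets at most one retention probability below one, and that probability is at least $\tau$. So $\pi\ge\tau$.

Since $r_{l+1}=4r_l$, backward induction shows that $m_{t_l}=1/2+r_l$ for every active unit. For a rare unit this follows from
$$\tfrac12(1/2+4r_l)+\tfrac12(1/2-2r_l)=1/2+r_l.$$
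Thus none of the functions that a candidate must supply depends on the tables. One candidate for each single-stage law suffices, which makes at most $K$. Also $\theta_0=1/2+\omega4^{-j}r$.

*Indistinguishability.* Draw the single-stage law from $\Lambda_\omega$. Mark each table entry rare independently with probability $\tau/(1+\tau)$. Except with probability $jN^2/M$, no identifier is repeated within a stage. Up to that error, the experiment can be coupled to one in which the hidden types are drawn independently for every unit.

In the coupled experiment, an active unit that reaches stage $t_l$ has the following observable fates.

| Fate | Probability |
|---|---|
| Lost | $(1-\tau)/(1+\tau)$ |
| Retained and active | $\tfrac12\,\tau/(1+\tau)$ |
| Retained and absorbed at 1 | $\tfrac34\,\tau/(1+\tau)$ |
| Retained and absorbed at 0 | $\tfrac34\,\tau/(1+\tau)$ |

The third row uses $(1/2+r_l)+(1/2-2r_l)/2=3/4$. None of these probabilities depends on $\omega$ or on the single-stage law. Only the units that reach stage $T$ while active are informative.

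Their expected number is at most $N\tau^j$, so it exceeds $N'$ with probability at most $1/10$. By Lemma A.5, the two mixtures are within $1/4+1/10+o(1)$ in total variation as $M\to\infty$.

If $j\ge1$, condition both priors on the event that at most a fraction $2\tau$ of the first table is rare. This event has probability $1-o(1)$ and ensures $\bar\pi\le3\tau$. For $j=0$ that bound already holds. In either case $\tau\le a_N\le\bar\pi$, by $\pi\ge\tau$ and Jensen's inequality.

For large $M$ the total variation distance is at most $1/2$. The testing argument of Theorem 3.3 then gives an error of at least $4^{-j}r$ with probability at least $1/4$. ∎

## References

1. Zhang, Y., Chakrabortty, A. and Bradic, J. (2023). Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap. *Inf. Inference*. arXiv:2104.06667.
2. Zhang, Y., Chakrabortty, A. and Bradic, J. (2023). The decaying missing-at-random framework: model doubly robust causal inference with partially labeled data. arXiv:2305.12789.
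3. Testa, L., Xu, Q., Lei, J. and Roeder, K. (2025). Semiparametric semi-supervised learning for general targets under distribution shift and decaying overlap. arXiv:2505.06452.
4. Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.
5. Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Amer. Statist. Assoc.* 115.
6. Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.
7. Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inform. Theory* 68.
8. Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B* 80.
9. Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Ann. Statist.* 52.
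10. Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
11. Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1995). Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. *J. Amer. Statist. Assoc.* 90.
12. Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61.
13. Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.
14. Rotnitzky, A., Robins, J. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.
15. Kallus, N. and Uehara, M. (2019). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. arXiv:1909.05850.
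16. Foster, D. J., Block, A. and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.
17. Foster, D. J., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*.
18. Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: role of state aggregation and trajectory data. *COLT*.
19. Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.
20. Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66.
21. Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44.
22. Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* 68.
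23. Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
24. Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
25. Lattimore, T. and Szepesvári, C. (2019). An information-theoretic approach to minimax regret in partial monitoring. *COLT*.
26. Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39.
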